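# Releasing Search Queries and Clicks Privately at the Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many users must pose a query before a search engine can promise to publish it? If each user contributes $d$ queries, the $(\epsilon,\delta)$-private algorithm of Korolova, Kenthapadi, Mishra and Ntoulas needs about $d\ln(1/\delta)/\epsilon$ users. Its Gaussian successors need order $\sqrt d\,\ln(1/\delta)/\epsilon$. We show that the optimal number is
$$(1+o(1))\,\frac{\log_4 d\cdot\ln(1/\delta)}{\epsilon}$$
when $d\to\infty$, $\ln(1/\delta)=\omega(d/\ln^2 d)$ and $1/\ln(1/\delta)\le\epsilon\le1$. Our algorithm correlates its decisions according to which queries share a user, and the matching lower bound holds for every algorithm. Looking beyond the counts is necessary: the optimal threshold among algorithms that see only counts is asymptotically larger by the factor $2\ln 4\approx2.77$.

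## 1. INTRODUCTION

A private query click graph is built in two stages. One first decides which queries appear, and then attaches noisy query and click counts to them. The second stage is routine. The first is delicate, because the mere presence of a rare query can identify its author.

Korolova et al. [11] publish a query when its frequency plus Laplace noise of scale $b$ exceeds $K$. Their Theorem 1 charges this step $\epsilon\ge d/b$ and $\delta=\frac d2e^{(d-K)/b}$, so it requires $K\ge d+\frac d\epsilon\ln\frac d{2\delta}$. Later algorithms lower the threshold, but the best possible value has remained unknown. We determine it, including the leading constant, in the regime of small $\delta$.

### 1.1 Contributions

Throughout, $L=\ln(1/\delta)$, and a query's frequency is the number of distinct users who pose it.

**Privacy:** We replace the selection step of [11] by one that always publishes every query with $(1+o(1))\frac L\epsilon\log_4d$ users and never publishes a fake query (Theorem 1).

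**Optimality:** No private algorithm has a smaller leading constant, even if it may miss each frequent query with probability $1/(2d)$ (Theorem 2).

**The cost of using only counts:** For algorithms that depend on the log only through its query frequencies, with arbitrarily correlated noise, the optimal threshold is $(2+o(1))\frac L\epsilon\ln d$ (Theorem 3).

These results are asymptotic and information-theoretic. The $o(1)$ terms decay slowly, and we do not claim that the algorithm of Theorem 1 runs in polynomial time.

## 2. RELATED WORK

### 2.1 Selecting Queries

The selection step is now called partition selection or set union. Desfontaines et al. [4] solve the case $d=1$ exactly. Gopi et al. [8] introduce weighted and policy-based Gaussian algorithms, which are developed further in [2, 14] and given absolute utility guarantees in [5]. Gaussian thresholding is analyzed exactly in [15]. When users hold $d$ queries, its threshold has order $\sqrt{dL(L+\ln d)}/\epsilon$. Harrison and Manurangsi [9] improve on it numerically through Rényi privacy. Lebeda and Retschmeier [12] save up to a factor of two with correlated noise, provided the whole histogram has bounded support.

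The closest theoretical work is that of Dagan and Kur [3]. Their bounded noise yields the threshold $O(\sqrt{dL}/\epsilon)$ when $L\le d/(\log^2d\,(\log\log d)^4)$. They also show that bounded, unimodal i.i.d. noise cannot keep this rate once $L=\omega(d/\log^2d)$. That is precisely the regime we settle, for all algorithms.

### 2.2 Techniques

Several of our ingredients are borrowed. Prescribing release probabilities by a recursion on the count follows [4, 9], and using steeper steps at less likely outcomes is the principle behind [3]. We sample sets in the manner of the exponential mechanism [13]. Our score for frequent queries is an inverse sensitivity score [1, 7], and paying a fixed price to ignore a user is a standard device from Lipschitz extensions (see [10]). Lemma 5 uses Peierls' counting argument from statistical physics.

To our knowledge, the energy we assign to rare queries, its stability (Lemma 7), and the hierarchical lower bound are new.

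## 3. PRIVACY DEFINITION

A log $D$ is a finite multiset of user records, with queries drawn from an infinite universe. Let $c_D(q)$ be the number of users who pose $q$. Two logs are *neighbors* if one is obtained from the other by adding a user.

**Definition 1.** Distributions $\mu,\mu'$ are *$(\epsilon,\delta)$-close* if $\mu(O)\le e^\epsilon\mu'(O)+\delta$ and $\mu'(O)\le e^\epsilon\mu(O)+\delta$ for all events $O$. An algorithm is *$(\epsilon,\delta)$-differentially private* if its outputs on any two neighbors are $(\epsilon,\delta)$-close.

We use three standard facts [6]:

- The parameters add under products and under adaptive composition.
- Closeness holds if, in each direction, the privacy loss $\ln(\mu/\mu')$ exceeds $\epsilon$ with $\mu$-probability at most $\delta$.
- The outputs of a private algorithm on logs differing by $h$ users satisfy
$$\mu(O)\le e^{h\epsilon}\big(\mu'(O)+h\delta\big).\tag{1}$$

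**Definition 2.** A *selection algorithm* takes a log with at most $d$ queries per user and outputs a subset of the queries present. It has *threshold $K$* if it always outputs every $q$ with $c_D(q)\ge K$. It is *count-based* if its output distribution depends only on $c_D$.

**Standing assumptions.** We assume $d\ge3$, $1/L\le\epsilon\le1$, and
$$\eta:=\left(\frac{\ln\ln d+\sqrt{d/L}}{\ln d}\right)^{1/2}\le\eta_0,$$
where $\eta_0\le1/20$ is a sufficiently small absolute constant. In the regime of the abstract, $\eta\to0$. The assumptions imply that $d$ and $L$ are large, that $d\le L\ln^2d$ and $d\le L^2$, and that $\eta\ge(\ln d)^{-1/2}\ge1/L$. All constants in $O(\cdot)$ are absolute.

## 4. ALGORITHM FOR RELEASING QUERIES AND CLICKS

We divide the queries by count into a tail, a middle and a head. Set
$$t=\frac{(1-15\eta)\epsilon}L,\qquad W=\frac{\lceil3\ln(2/\eta)\rceil}\eta,\qquad N=\left\lceil\frac{W+\log_4(2d/\eta)}{(1-\eta)t}\right\rceil,$$
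$$U=20\ln L,\qquad p=e^{-U},\qquad\kappa=\eta\epsilon/9 .$$
Note that $t\le\eta$. The *graph of $D$* joins two queries when some user poses both. The *components* of a set of queries are those of the subgraph it induces.

**1. Tail** (counts below $N$). Give each query a *depth* and a *mass*,
$$z(q)=t\max\{N-c_D(q),0\},\qquad\psi(q)=\omega\,(4^{z(q)}-1),\qquad\text{where }\omega=\frac1{4^{tN}-1}.$$
The mass falls from 1 at count 0 to 0 at count $N$. Write $\psi(P)=\sum_{q\in P}\psi(q)$, and let
$$G(m)=\begin{cases}-\log_4(1-m),&0\le m\le1/2,\\ 1+\log_4m,&m\ge1/2.\end{cases}$$

Consider a finite set $T$ of queries, a partition $\mathcal P$ of $T$, and a set $R$ of users of $D$. The *exposure* $x(P)$ of a part $P$ is the largest value of $\min\{z(q),z(q')\}$ over pairs $q\in P$, $q'\in T\setminus P$ that are both posed by some user outside $R$. It is 0 if there is no such pair. The set $R$ affects only exposures, not depths or masses. The *energy* of $T$ is
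$$E_D(T)=\min_{R,\mathcal P}\Big[t|R|+\sum_{P\in\mathcal P}G(m(P))\Big],\qquad m(P)=4^{\eta x(P)}\psi(P).\tag{2}$$
Let $J_D(S)$ be the sum of $E_D(T)$ over the components $T$ of $\{q\in S:c_D(q)<N\}$.

**2. Middle** (counts from $N$ to $N'$). Let
$$g(u)=\begin{cases}\kappa\,(1/d+u/L),&d\le L,\\ \kappa\min\{(1+u)/L,\ e^{u/4}/\sqrt{dL}\},&d>L.\end{cases}$$
Put $u_0=0$ and $u_{j+1}=\min\{U,u_j+g(u_j)\}$, stopping at the first index $n$ with $u_n=U$. Set $N'=N+2n$. The count $N+n\pm j$ is assigned the log-odds $\pm u_j$. So the odds of publication rise from $p$ at count $N$ to $1/p$ at count $N'$.

**3. Head** (counts above $N'$). Set $K=N'+\lceil L/(\eta\epsilon)\rceil$. Let $\mathrm{del}_D(H)$ be the least number of users whose deletion leaves every query in $H$ with count at most $N'$.

> **Algorithm 1**
>
> 1. Retain at most the first $d$ queries and $d_c$ clicks per user. Call the result $D$.
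> 2. **Select-Tail:** Draw $S\subseteq\{q:0<c_D(q)<N\}$ with probability proportional to $p^{|S|}e^{-LJ_D(S)}$. Select $S$.
> 3. **Select-Middle:** Select each $q$ with $N\le c_D(q)\le N'$ independently, with the log-odds assigned to its count.
> 4. **Select-Head:** Draw $H\subseteq\{q:N'<c_D(q)<K\}$ with probability proportional to $p^{|H|}e^{-\eta\epsilon\,\mathrm{del}_D(H)}$. Select every $q\notin H$ with $c_D(q)>N'$.
> 5. **Report-Counts** (as in [11]): Publish each selected query with its number of occurrences plus $\mathrm{Lap}(b_q)$. For its ten publicly visible results, publish the click counts plus $\mathrm{Lap}(b_c)$.

All draws are independent. Two comments explain the form of (2).

(i) Energy measures rarity in units of $L$, so energy 1 corresponds to probability $\delta$. A group of $k$ queries of count $c$ has mass about $k4^{-tc}$. On the upper branch of $G$, its energy is about $1+\log_4k-tc$. A new user who poses the entire group lowers this by only $t\approx\epsilon/L$, however large $k$ is. The base 4 is the largest for which two groups of energy $1/2$ merge without losing energy.

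(ii) It would be simpler to charge each component $G$ of its mass, but that rule is not private. The charge jumps up when a user joins two components. It jumps down when a query leaves the tail and splits a component. The set $R$ smooths the first jump, and the exposure factor smooths the second.

## 5. PRIVACY GUARANTEES

**THEOREM 1.** *Lines 2–4 form an $(\epsilon,\delta)$-differentially private selection algorithm with threshold*
$$K\le(1+O(\eta))\,\frac L\epsilon\log_4d .$$
*Algorithm 1 as a whole is $(\epsilon+d/b_q+d_c/b_c,\ \delta)$-differentially private.*

### 5.1 Proof Overview

Fix neighbors $D$ and $D'=D+v$. We also write $v$ for the new user's set of queries. Split the queries of $D'$ according to their counts in $D$:
$$V_1=\{c_D<N\},\qquad V_2=\{N\le c_D<N'\},\qquad V_3=\{N'\le c_D<K\}.$$
All remaining queries are selected under both logs.

**Lemma 1.** $K\le(1+O(\eta))\frac L\epsilon\log_4d$. In particular, $K\le L^3$.

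**Lemma 2.** The selections from $V_1$ under $D$ and $D'$ are $((1-3\eta)\epsilon,\delta/3)$-close.

**Lemma 3.** The selections from $V_2$ are $(\eta\epsilon,\delta/3)$-close.

**Lemma 4.** The selections from $V_3$ are $(2\eta\epsilon,\delta/3)$-close.

Under either log the three selections are independent, because queries of count $N$ or $N'$ are decided by their own coins. The lemmas therefore give the first claim of Theorem 1.

For a fixed selected set, the two count vectors in line 5 have $\ell_1$-sensitivities at most $d$ and $d_c$. The Laplace mechanism [6] makes that line $(d/b_q+d_c/b_c,0)$-private, and composition gives the second claim.

### 5.2 Size of the Threshold

PROOF OF LEMMA 1. We have $\ln(1/\eta)\le\ln\ln d\le\eta^2\ln d$, so both $W$ and $1/\eta$ are $O(\eta\ln d)$. Hence $N=(1+O(\eta))\frac L\epsilon\log_4d$ and $K-N'=O(\eta\frac L\epsilon\ln d)$.

The function $g$ is increasing and satisfies $g(u+g(u))\le2g(u)$ on $[0,U]$. Therefore $n\le1+2\int_0^Udu/g(u)$.

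- If $d\le L$, the integral equals $\frac L\kappa\ln(1+dU/L)$, and $dU/L\le20\ln d$ because $(\ln x)/x$ decreases for $x\ge e$.
- If $d>L$, the integral is at most $\frac L\kappa\ln(1+U)+\frac4\kappa\sqrt{dL}$, and $U\le20\ln d$.

In both cases $n=O\big((L\ln\ln d+\sqrt{dL})/\kappa\big)=O(\eta\frac L\epsilon\ln d)$. □

### 5.3 Comparing Sparse Random Sets

The tail and the head rest on the same principle: an energy has to be stable only while it is below 1.

**Lemma 5.** Let $V$ be a finite set of queries with $c_{D'}\le K$, and let $\epsilon_1\le1$. Suppose $J,J':2^V\to[0,\infty]$ satisfy the following.

(a) Each is the sum of its values on the components of its argument in the graph of $D'$. In particular, both vanish on $\emptyset$.

(b) $J(T)=J'(T)$ whenever $T\cap v=\emptyset$.

(c) $|\min\{J(T),1\}-\min\{J'(T),1\}|\le\epsilon_1/L$ for all $T$.

Then $\mu(S)\propto p^{|S|}e^{-LJ(S)}$ and $\mu'(S)\propto p^{|S|}e^{-LJ'(S)}$ are $(\epsilon_1+\eta\epsilon,\delta/3)$-close.

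PROOF. The queries of $v$ are pairwise adjacent, so at most one component of $S$ meets $v$. Call it $T(S)$, with $T(S)=\emptyset$ if there is none. If $T(S)=T$, then (a) gives $\mu(S)=p^{|T|}e^{-LJ(T)}\mu(S\setminus T)$. Summing over such $S$,
$$\mu\{T(S)=T\}\le p^{|T|}e^{-LJ(T)}.\tag{3}$$
The same holds for $\mu'$ and $J'$.

Degrees in $V$ are at most $dK\le L^5$. A connected $k$-set that meets $v$ is the vertex set of a walk of $2k-2$ steps starting in $v$, obtained by touring a spanning tree. So there are at most $L^{10k}$ such sets. Summing over all nonempty ones gives $\sum_Tp^{|T|}\le\xi:=2L^{-10}$.

By (b), the sets with $T(S)=\emptyset$ contribute equally to the two normalizing constants. By (3), they contribute at least a $1-\xi$ fraction of each. The two constants are therefore within a factor $1/(1-\xi)\le e^{\eta\epsilon}$ of each other.

Call $S$ *good* if $J(T(S))$ and $J'(T(S))$ are both below 1. For good $S$, conditions (a)–(c) put the two unnormalized weights within a factor $e^{\epsilon_1}$. Hence $\mu(S)$ and $\mu'(S)$ are within a factor $e^{\epsilon_1+\eta\epsilon}$.

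If $S$ is not good, then (c) makes both energies of $T(S)$ at least $1-1/L$. By (3), such sets have total probability at most $\xi e^{1-L}\le\delta/3$ under either distribution. □

### 5.4 Privacy for the Tail

**Observation 1.** The function $G$ is increasing, with $G(0)=0$ and $G(1)=1$. Moreover:

(G1) $G$ is $(2/\ln4)$-Lipschitz, and $G(m)\ge m/\ln4$ for $m\le1$.

(G2) $G(a)+G(b)\le G(a+b)$ whenever $a+b\le1$.

(G3) $G(4^tm)\le G(m)+t$ and $G(4^tm)\le e^{2t}G(m)$.

PROOF. We have $G'(m)=1/(\ln4\cdot\max\{m,1-m\})$, which gives (G1).

On $[0,1]$, $G'$ is symmetric about $1/2$ and decreases away from it. So the function $a\mapsto G(a+b)-G(a)$ first rises and then falls on $[0,1-b]$. It equals $G(b)$ at both ends, which gives (G2).

For (G3), the derivative of $G$ with respect to $\log_4m$ is $m/\max\{m,1-m\}$. This is at most 1, and it suffices to show that it is also at most $2G(m)$. That is clear for $m\ge1/2$. For $m\le1/2$ the derivative equals $4^{G(m)}-1$, and $4^y-1\le2y$ on $[0,1/2]$ by convexity. □

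We first show that connectivity can be ignored below energy 1.

**Lemma 6.** $\min\{J_D(T),1\}=\min\{E_D(T),1\}$ for every log $D$ and finite set $T$.

PROOF. Queries of depth 0 contribute neither mass nor exposure, so we may assume $T$ has none. Let $T_1,T_2,\dots$ be the components of $T$. Taking the union of their optimal solutions in (2) shows that $E_D(T)\le J_D(T)$.

Conversely, suppose $E_D(T)\le1$, and let $(R,\mathcal P)$ be optimal. Then $m(P)\le1$ for every part. Give $T_i$ the parts $P\cap T_i$ and those users of $R$ who pose a query in $T_i$. No user is given to two components.

The exposure of $P\cap T_i$ within $T_i$ is at most $x(P)$, so $\sum_im(P\cap T_i)\le m(P)$. By (G2), the total cost does not increase. Thus $J_D(T)\le E_D(T)$. □

The next lemma is the main step.

**Lemma 7.** For every finite $T$, $E_{D'}(T)\le E_D(T)+t$. If $E_{D'}(T)\le1$, then also
$$E_D(T)\le E_{D'}(T)+(1+11\eta)t.$$

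PROOF. For the first claim, take an optimal solution for $D$ and add $v$ to $R$. No mass or exposure increases.

For the second, let $(R,\mathcal P)$ be optimal for $D'$, and write $z',\psi',x',m'$ for its depths, masses, exposures and values of $m$. Every $m'(P)$ is at most 1, so (G1) gives $\sum_Pm'(P)\le\ln4$.

*Step 1: highly exposed parts are light.* Let $F(y)=\sum_{P:\,x'(P)>y}m'(P)$ for $y\ge0$, and let $Y$ be the union of the parts in this sum. Any pair counted in the exposure of $Y$ is also counted in the exposure of a part outside $Y$. Hence $x'(Y)\le y$.

Merging these parts into $Y$ leaves all other exposures unchanged. Optimality and (G1) therefore give
$$\frac{F(y)}{\ln4}\le\sum_{P\subseteq Y}G(m'(P))\le G\big(4^{\eta y}\psi'(Y)\big)\le\frac2{\ln4}\,4^{\eta y}\psi'(Y).$$
On the other hand,
$$4^{\eta y}\psi'(Y)=\sum_{P\subseteq Y}4^{\eta(y-x'(P))}m'(P)\le F(y)-\tfrac34F(y+1/\eta).$$
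Together these yield $F(y+1/\eta)\le\frac23F(y)$. Iterating $\eta W=\lceil3\ln(2/\eta)\rceil$ times from $F(0)\le\ln4$, we obtain
$$F(W)\le\eta.\tag{4}$$

*Step 2: moving the solution to $D$.* Use $(R\setminus\{v\},\mathcal P)$ for $D$, and write its quantities without primes. Depths grow by at most $t$, and only on $v$. So $x(P)\le x'(P)+t$, and $\psi(q)+\omega\le4^t(\psi'(q)+\omega)$ for $q\in v$. Consequently
$$m(P)\le4^{\eta t}\big(m'(P)+(4^t-1)B(P)\big),\qquad B(P)=4^{\eta x'(P)}\sum_{q\in P\cap v}(\psi'(q)+\omega).\tag{5}$$

Let $\nu(P)=4^{\eta tN+W}\omega\,|P\cap v|$. Since $\omega\le2\cdot4^{-tN}$, the choice of $N$ gives $\sum_P\nu(P)\le\eta$.

Call $q\in v$ *deep* if $z'(q)>W$. Because $x'(P)\le tN$, we always have $B(P)\le m'(P)+\nu(P)$. If $P$ contains no deep query, then $B(P)\le\nu(P)$, since $\psi'(q)+\omega=\omega4^{z'(q)}$.

We now mark some of the parts.

- If $v\in R$, mark every part.
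- If $v\notin R$, mark $P$ when it contains a deep query and $x'(P)\le W$. At most one part is marked, because two parts with deep queries would both have exposure above $W$ through the user $v$.

In either case,
$$B(P)\le m'(P)\,\mathbf 1[P\text{ marked}]+\rho(P),\qquad\rho(P):=\nu(P)+m'(P)\,\mathbf 1[x'(P)>W].$$
By (4), $\sum_P\rho(P)\le2\eta$.

Put $\tilde m(P)=4^tm'(P)$ for marked parts and $\tilde m(P)=m'(P)$ for the others. Then (5) gives $m(P)\le4^{\eta t}\big(\tilde m(P)+(4^t-1)\rho(P)\big)$. We have $\sum_P\tilde m(P)\le4^t\ln4\le1.5$, and $4^y-1\le1.5y$ for $0\le y\le1/20$. Hence
$$\sum_P\max\{m(P)-\tilde m(P),0\}\le1.5\eta t\cdot1.5+4^{\eta t}\cdot1.5t\cdot2\eta\le5.3\,\eta t .$$
By (G1),
$$\sum_PG(m(P))\le\sum_PG(\tilde m(P))+8\eta t.\tag{6}$$

**Case 1: $v\notin R$.** At most one part is marked, so the first bound of (G3) gives $\sum G(\tilde m)\le\sum G(m')+t$. By (6), the cost rises by at most $(1+8\eta)t$.

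**Case 2: $v\in R$.** Since $\sum G(m')\le1$, the second bound of (G3) gives $\sum G(\tilde m)\le\sum G(m')+2t+3t^2$. Removing $v$ from $R$ saves $t$. By (6), the cost rises by at most $t+3t^2+8\eta t\le(1+11\eta)t$. □

PROOF OF LEMMA 2. On subsets of $V_1$, let $J'=J_{D'}$. Let $J=J_D$, except that $J=\infty$ on sets containing a query absent from $D$.

The distributions of Lemma 5 are then exactly the two selections from $V_1$. In particular, a query whose count reaches $N$ in $D'$ is ignored by $J'$. It is therefore included independently with odds $p$, as line 3 prescribes.

Conditions (a) and (b) hold by construction. A query absent from $D$ has mass 1, so any set containing it has $E_D\ge1$. Lemma 6 thus gives $\min\{J,1\}=\min\{E_D,1\}$ and $\min\{J',1\}=\min\{E_{D'},1\}$. By Lemma 7, condition (c) holds with
$$\epsilon_1=(1+11\eta)(1-15\eta)\epsilon\le(1-4\eta)\epsilon.$$
Lemma 5 completes the proof. □

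### 5.5 Privacy for the Middle

PROOF OF LEMMA 3. Only the at most $d$ queries of $v\cap V_2$ change their odds, and they are decided independently. Fix either direction of comparison.

For each such query $q$, the two log-odds lie on the same side of 0. They differ by at most $g(u)$, where $u=u(q)$ is the smaller of their absolute values. Let $I_q$ indicate the less likely decision, which has probability at most $e^{-u}$ under both logs. Differentiating the logarithms of $1/(1+e^{\pm u})$ shows that the privacy loss $\ell_q$ satisfies
$$|\ell_q|\le g(u)\ \text{ if }I_q=1,\qquad|\ell_q|\le g(u)e^{-u}\ \text{ if }I_q=0.\tag{7}$$

**Case 1: $d\le L$.** Here $g(u)e^{-u}\le\kappa/d$, so $\sum\ell_q\le\kappa+\frac\kappa L\sum u(q)I_q$. Since $\mathbb E\,e^{u(q)I_q}\le2$, the last sum exceeds $3L$ with probability at most $2^de^{-3L}\le e^{-2L}$.

**Case 2: $d>L$.** Let $s=L/(4\kappa)\ge1$, so that $s\,g(u)\le(1+u)/4$. By (7),
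$$\mathbb E\big[\ell_q^2e^{s|\ell_q|}\big]\le\frac{\kappa^2e^{u/2}}{dL}\cdot e^{(1+u)/4}\cdot2e^{-u}\le\sigma:=\frac{3\kappa^2}{dL}.$$
We use the inequality $e^y\le1+y+\frac12y^2e^{|y|}$ twice. Together with $\mathbb E\,e^{-\ell_q}=1$, it gives $\mathbb E\,\ell_q\le\sigma/2$. It then gives $\mathbb E\,e^{s\ell_q}\le e^{s^2\sigma}=e^{3L/(16d)}$. By Markov's inequality,
$$\Pr\Big[\sum\ell_q>9\kappa\Big]\le e^{3L/16-9L/4}\le e^{-2L}.$$

In both cases the total loss exceeds $9\kappa=\eta\epsilon$ with probability at most $\delta^2\le\delta/3$. □

### 5.6 Privacy for the Head

PROOF OF LEMMA 4. On subsets of $V_3$, let $J=\frac{\eta\epsilon}L\mathrm{del}_D$. Let $J'=\frac{\eta\epsilon}L\mathrm{del}_{D'}$, except that $J'=\infty$ on sets containing a query with $c_{D'}=K$.

The distributions of Lemma 5 are those of the *unselected* part of $V_3$. Indeed, a query of count $N'$ does not affect $\mathrm{del}$, and line 3 withholds it independently with odds $p$.

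Condition (a) holds because each user meets at most one component, and (b) is clear. For (c), we have $\mathrm{del}_D\le\mathrm{del}_{D'}\le\mathrm{del}_D+1$. A set on which $J'$ was made infinite already has $\mathrm{del}_{D'}\ge K-N'\ge L/(\eta\epsilon)$, so $\min\{J',1\}$ is unaffected. Lemma 5 applies with $\epsilon_1=\eta\epsilon$. □

## 6. OPTIMALITY

Each lower bound below uses logs over one finite set of queries. We may assume that the algorithm commutes with permutations of this set: relabel the queries at random, run the algorithm, and undo the relabeling. User identifiers, if the algorithm reads them, can be randomized in the same way. This preserves privacy, the publication guarantee, and the property of being count-based.

### 6.1 Arbitrary Algorithms

**THEOREM 2.** *Suppose an $(\epsilon,\delta)$-differentially private selection algorithm publishes, on every log, each query of count at least $K^*$ with probability at least $1-\frac1{2d}$. Then $K^*\ge(1-O(\eta))\frac L\epsilon\log_4d$.*

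PROOF. Let $k=\lfloor\log_2d\rfloor$, $h=\lfloor(L/2-4\ln L)/\epsilon\rfloor$, $\tau=\sqrt\delta$ and $r=\lceil2/\tau\rceil$.

A *0-block* is one query together with $h$ users who pose only that query. A *$j$-block* consists of two disjoint $(j-1)$-blocks and $h$ further *top users*, each of whom poses all $2^j$ of their queries.

Let $D$ be a disjoint union of $r$ separate $j$-blocks for each $j=0,\dots,k$. Call a block *complete* if all its queries are published. Let $\theta_j$ be the fraction of the $r$ separate $j$-blocks that are complete.

Fix one of these $j$-blocks $B$, with $j\ge1$. Let $O$ be the event that $B$ is complete and $\theta_{j-1}\le\tau$. By symmetry,
$$\Pr_D[O]=\mathbb E\big[\theta_j\mathbf 1[\theta_{j-1}\le\tau]\big].$$

Now delete the top users of $B$. Its two halves become exchangeable with the $r$ separate $(j-1)$-blocks. On $O$, both halves are complete, while at most $\tau r+2$ of these $r+2$ blocks are. So in the smaller log, $O$ has probability at most $(\tau+2/r)^2\le4\delta$. By (1), $\Pr_D[O]\le(h+4)e^{h\epsilon}\delta$. Dividing by $\tau$,
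$$\Pr_D[\theta_{j-1}\le\tau<\theta_j]\le(h+4)e^{h\epsilon}\sqrt\delta\le L^{-2}.$$

Absent queries are never published, so (1) also gives $\mathbb E\,\theta_0\le he^{h\epsilon}\delta$. Hence $\Pr_D[\theta_0>\tau]\le L^{-2}$. Summing over the levels,
$$\mathbb E\,\theta_k\le\tau+(k+1)L^{-2}<1/2.$$

A $k$-block has at most $d$ queries, each of count $(k+1)h$. If this count were at least $K^*$, a union bound would give $\mathbb E\,\theta_k\ge1/2$. Therefore
$$K^*>(k+1)h\ge\frac{L/2-4\ln L-1}\epsilon\,\log_2d .$$
Since $(\ln L)/L=O(\eta)$, the theorem follows. □

### 6.2 Count-Based Algorithms

**THEOREM 3.** *The least threshold of an $(\epsilon,\delta)$-differentially private count-based selection algorithm is $(2\pm O(\eta))\frac L\epsilon\ln d$.*

**Proof of the lower bound.** Let $k=\min\{d,\lfloor L/(6\ln L)\rfloor\}$. Define
$$\tau_j=e^{-L/j},\qquad h_j=\left\lfloor\frac{L/(j+1)-5\ln L}\epsilon\right\rfloor,\qquad C=\sum_{j=1}^{k-1}h_j\ge\frac L\epsilon(\ln k-2).$$
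Since $L\ge d/\ln^2d$, we have $\ln k\ge\ln d-O(\ln\ln d)$. So it suffices to rule out a threshold $K^*\le2C$.

Take a log with $r$ queries of each count $0,\dots,K^*$, where $r$ is large. Let $\theta_c$ be the published fraction of those with count $c$. For $j<k$, $0\le h\le h_j$ and $c+h\le K^*$, we claim that
$$\Pr[\theta_c\le\tau_j,\ \theta_{c+h}>\tau_{j+1}]\le L^{-3}.\tag{8}$$

The event is empty if $h=0$. Otherwise fix $j$ queries of count $c+h$, and let $O$ be the event that all $j$ are published and $\theta_c\le\tau_j$. By exchangeability, $\Pr[O]$ is at least $(\tau_{j+1}-j/r)^j$ times the probability in (8).

Only the counts matter to the algorithm, so we may realize them with a log in which $h$ users pose exactly these $j$ queries. Deleting those users makes the $j$ queries exchangeable with the $r$ queries of count $c$. The event $O$ then has probability at most $(\tau_j+j/r)^j$. By (1), the probability in (8) is at most
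$$\frac{e^{h\epsilon}\big((\tau_j+j/r)^j+h\delta\big)}{(\tau_{j+1}-j/r)^j}\ \xrightarrow{\,r\to\infty\,}\ (1+h)\,e^{h\epsilon-L/(j+1)}<L^{-3}.$$
This proves (8) for large $r$.

Every $c\le\min\{C,K^*\}$ is a sum of $k-1$ steps whose $j$th term lies in $[0,h_j]$. Since $\theta_0=0$, chaining (8) gives $\mathbb E\,\theta_c\le\tau_k+L^{-2}<1/2$.

The same argument applies to withheld queries, starting from $\theta_{K^*}=1$ and adding users instead of deleting them. It gives $\mathbb E\,\theta_c>1/2$ whenever $K^*-c\le C$. If $K^*\le2C$, both conclusions hold at $c=\lfloor K^*/2\rfloor$, a contradiction.

**Proof of the upper bound.** Let $a=(1-2\eta)\epsilon/(L+3)$. Extend the sequence $u_0,\dots,u_n$ of Section 4 by
$$u_{j+1}=u_j+\kappa/d+a(u_j-U)\qquad(j\ge n),$$
stopping at the first index $n'$ with $u_{n'}\ge U+L$. The increments grow by the factor $1+a$ at each step, so
$$n'-n=\left\lceil\frac{\ln(1+aLd/\kappa)}{\ln(1+a)}\right\rceil\le(1+O(\eta))\frac L\epsilon\ln d .$$

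Select queries independently, with log-odds $\pm u_j$ at count $n'+1\pm j$, and with certainty from count $2n'+2$ on. By the bound on $n$ in Section 5.2, this threshold has the claimed size.

For privacy, the queries whose odds a new user changes fall into three groups.

- Those that take one of the original steps cost $(\eta\epsilon,\delta/3)$, by the proof of Lemma 3.
- Those that leave count 0 or reach count $2n'+2$ cost total variation distance at most $de^{-U-L}\le\delta/3$.
- For the rest, (7) holds with the new step sizes. Since $e^{-U}\le\kappa/d$, it gives $|\ell_q|\le\kappa/d+a(u(q)-U)I_q$. Also $\mathbb E\,e^{(u(q)-U)I_q}\le1+1/d$. So their total loss exceeds $\kappa+a(L+3)\le(1-\eta)\epsilon$ with probability at most $e^{-L-2}\le\delta/3$.

The three costs sum to at most $(\epsilon,\delta)$. □

## 7. CONCLUSIONS

In the regime studied here, the optimal threshold is asymptotic to $\frac L\epsilon\log_4d$, and discarding the record of which queries share a user multiplies it by $2\ln4$. We leave open whether an efficient algorithm attains the optimum, and what the optimum is when a frequent query may be missed with constant probability.
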